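# Ignoring Hidden Nodes Is Bayes Optimal: The Limits of Graph Learning from Smooth Signals under Partial Observation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Graph learning methods that ignore hidden nodes often perform as well as methods designed to account for them. We explain this for dense Erdős–Rényi graphs with $N$ nodes, of which $n$ are observed, and a number of Gaussian low-pass signals proportional to $N$. When $n=o(N)$, we prove that the posterior probability of an edge is asymptotically an explicit function of the sample covariance of its two endpoints. For filters of the normalized Laplacian, the hidden-node agnostic method GL-SigRep then attains the best ROC curve and the best F1 score of any estimator. Its regret against the Bayes estimator is of order $n/N$, with a matching lower bound under an explicit nondegeneracy condition. For filters of the combinatorial Laplacian, GL-SigRep has a phase transition. It reproduces its full-observation output when $n\gg\sqrt N$, and is no better than chance when $n\ll\sqrt N$.

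## 1. Introduction

A standard way to learn a network from nodal data is to seek a graph on which the data are smooth [1, 2]. In a large network, only a small part of the nodes can usually be measured. The other nodes still affect the measurements, since every path through them correlates its endpoints.

Many methods model this influence explicitly, most often by a low-rank or column-sparse term [3, 4, 5]. Minimax bounds for sparse plus low-rank models are given in [6]. Nguyen and Wai [7] instead studied the unmodified GL-SigRep method of [1]. They compared the objective values of its solutions under partial and full observation. They also found in experiments that it is competitive with the hidden-node aware methods of [4].

A comparison of GL-SigRep with itself cannot tell whether a better treatment of the hidden nodes exists. We therefore ask: *how much can any estimator gain over GL-SigRep, if it knows the filter and the number of hidden nodes and has unlimited computing power?*

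The closest recovery guarantees are those of Matta, Santos and Sayed [8]. They treat diffusions on Erdős–Rényi graphs in which the hidden influence concentrates, so that simple estimators are consistent. In our regime the hidden influence fluctuates as much as the effect of an edge, and the issue is the optimal error. For a fixed number of entries of a function of a Wigner matrix, these fluctuations are known to be Gaussian [9, 10]. Such results do not constrain an estimator that combines $n^2$ dependent entries. Even for a Wishart matrix, Gaussian approximation in total variation fails when $n\gg N^{1/3}$; see [11]. Our contributions are as follows.

- We determine the edge posteriors for all $n=o(N)$ (Theorem 1). Each edge is effectively observed through its own scalar Gaussian channel.
- For the normalized Laplacian, we find the exact limiting ROC curve of GL-SigRep and prove that it is optimal when $n=o(N)$. This range cannot be enlarged in general (Theorem 2).
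- For the combinatorial Laplacian used in [7], we show that the implicit robustness of GL-SigRep has a threshold at $n\asymp\sqrt N$ (Theorem 3).

**Notations.** We write $\|\cdot\|$ for the Euclidean or spectral norm and $\|\cdot\|_F$ for the Frobenius norm. The divided difference of $f$ is $f[x,y]=(f(x)-f(y))/(x-y)$, with $f[x,x]=f'(x)$. The standard Gaussian tail function is $\bar\Phi$. Limits are taken as $N\to\infty$. The constants $K$, and those implicit in $\lesssim$, depend only on the fixed model parameters.

## 2. Preliminaries

Let $A$ be the adjacency matrix of an Erdős–Rényi graph on $N$ nodes with fixed edge probability $p\in(0,1)$. Let $D=\mathrm{Diag}(A\mathbf 1)$. The standardized edges and degrees are
$$\sigma=\sqrt{p(1-p)},\qquad w_{ij}=\frac{A_{ij}-p}{\sigma}\ \ (i\ne j),\qquad g_i=\frac1{\sqrt N}\sum_{j\neq i}w_{ij}.$$
We treat two Laplacians, indexed by $\theta\in\{0,1\}$. Their nonzero eigenvalues lie in a narrow band, so we measure frequency on the scale of that band:
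$$\theta=0:\quad L=I-D^{-1/2}AD^{-1/2},\qquad S=\sqrt{Np/(1-p)}\,(L-I),$$
$$\theta=1:\quad L=D-A,\qquad S=(L-NpI)/(\sigma\sqrt N).$$
Here $0^{-1/2}=0$. Each signal is a filtered white Gaussian excitation, possibly with added white Gaussian noise. Thus, given $A$, the signals $y_1,\dots,y_M$ are i.i.d. $\mathcal N(0,C)$, where $C=\varphi(S)$ and $\varphi$ is the power spectrum.

**A1.** The function $\varphi$ is fixed, $\inf\varphi>0$, and $\varphi'\le0$ is a Schwartz function. If $\theta=0$, then $\varphi$ is not constant on $[-2,2]$. If $\theta=1$, then $\varphi'<0$ everywhere.

**A2.** $M/N\to\gamma\in(0,\infty)$.

A1 describes a smooth low-pass response with bounded gain. Under A2, the effect of an edge, the influence of the other nodes and the sampling error all have the same order. Both assumptions hold throughout.

The observed set is $\mathcal V_o=\{1,\dots,n\}$ with $2\le n\le N$. By symmetry, this is equivalent to uniform node sampling. We put
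$$\hat C=\frac1M\sum_m y_my_m^\top,\qquad X_{ij}=\sqrt N\,\hat C_{ij}\quad(i\ne j).$$

### 2.1 Graph Topology Learning

Let $y_{o,m}$ be the restriction of $y_m$ to $\mathcal V_o$. Let $\mathcal L_n$ be the set of combinatorial Laplacians on $n$ nodes with nonnegative weights and trace $n$. As in [7], partial GL-SigRep solves
$$\min_{\hat L\in\mathcal L_n}\ \sum_{m=1}^M y_{o,m}^\top\hat L\,y_{o,m}+\frac\lambda2\|\hat L\|_F^2 .\tag{1}$$
For $\lambda>0$ the minimizer is unique. We denote the indicator of its edge set by $\hat A^\lambda$.

We allow its competitors to know the model and even the true degrees of the observed nodes. Let $\mathcal G$ be the $\sigma$-field generated by the observed signals and $g_1,\dots,g_n$. An *estimator* is any $\mathcal G$-measurable graph $\hat A$ on $\mathcal V_o$. Its true positive rate (TPR), false positive rate (FPR) and F1 score are measured against the true subgraph on $\mathcal V_o$. For $c\in(0,1)$, its weighted error is
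$$r_c(\hat A)=\binom n2^{-1}\sum_{i<j\le n}\big[c\,\hat A_{ij}(1-A_{ij})+(1-c)(1-\hat A_{ij})A_{ij}\big].$$
The Bayes risk $R_c^\star=\min_{\hat A}\mathbb E\,r_c(\hat A)$ is attained by thresholding $\pi_{ij}=\mathbb P(A_{ij}=1\mid\mathcal G)$ at $c$.

### 2.2 The Pairwise Channel

Let $\nu$ be the semicircle law on $[-2,2]$ if $\theta=0$, and its free convolution with $\mathcal N(0,1)$ if $\theta=1$. Let $m_\nu(z)=\int(x-z)^{-1}d\nu$. Let $\mu_g$ be the probability measure with Stieltjes transform $(\theta g-z-m_\nu(z))^{-1}$. Define the bounded continuous functions
$$\Psi_g(y)=-\int\varphi[x,y]\,d\mu_g(x),\qquad v(g)=\int\varphi\,d\mu_g,$$
$$a(g,g')=\int\Psi_g\,d\mu_{g'},\qquad b^2(g,g')=\mathrm{Var}_{\mu_{g'}}(\Psi_g),\qquad \tau^2=b^2+\frac{v(g)v(g')}{\gamma}.$$
By A1, $a>0$. The *pairwise channel* is
$$X=a(g,g')\,w+\tau(g,g')\,Z,\tag{2}$$
where $g,g',Z$ are standard Gaussian, $w$ has the law of $w_{12}$, and all four are independent. Its posterior edge probability $\eta=\eta(g,g',X)$ satisfies
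$$\log\frac{\eta}{1-\eta}=\log\frac p{1-p}+\frac{a}{\sigma\tau^2}\Big(X-\frac{a(1-2p)}{2\sigma}\Big).$$
For the actual data, we write $\eta_{ij}=\eta(g_i,g_j,X_{ij})$.

When $\theta=0$, we have $\mu_g=\nu$ and nothing depends on the degrees. The orthonormal polynomials $U_k$ of $\nu$ satisfy $\int U_k[x,y]\,d\nu(x)=U_{k-1}(y)$. Expanding $\varphi$ in this basis gives
$$v=\int\varphi\,d\nu,\qquad a=-\int x\varphi(x)\,d\nu,\qquad b^2=\mathrm{Var}_\nu(\varphi)-a^2.\tag{3}$$
So the linear part of the spectrum carries the edge, and the nonlinear part acts as noise.

## 3. Main Results

**Theorem 1.** *For both Laplacians,*
$$\mathbb E(\pi_{12}-\eta_{12})^2\le K\frac nN+o(1).\tag{4}$$
*If $n\to\infty$ and $n=o(N)$, then every sequence of estimators satisfies*
$$\sum_{i<j\le n}\hat A_{ij}(A_{ij}-\eta_{ij})=o_P(n^2).\tag{5}$$

For $\theta=1$, Lemma 2 shows that $v$ is strictly decreasing, so $v^{-1}(\hat C_{ii})$ estimates $g_i$ consistently. In both cases, the $2\times2$ sample covariance of a pair therefore predicts its edge as well as all the data from $o(N)$ nodes.

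*Proof insight.* We bound a relative entropy by $o(n^2)$, which is enough to control a typical edge. As in the entropic central limit theorem of Bubeck and Ganguly [11], we reveal one node at a time. The new row of $C$ is nearly a linear image, of dimension $n$, of that node's $N-n$ hidden edges. The earlier rows carry only about $n^2/N$ nats about those edges. The linear image is close to Gaussian by a martingale coupling adapted from Eldan, Mikulincer and Zhai [12]. The proof is in Appendix A.

**I. Normalized Laplacian.** Let $\theta=0$. With $X$ as in (2), put
$$\Delta=\frac{a}{\sigma\sqrt{b^2+v^2/\gamma}},\qquad \lambda(t)=\frac{nM}{\sqrt N}\,\mathbb E(X-t)_+ .$$
Let $t_c$ be the value of $X$ at which $\eta=c$. The regret of GL-SigRep, averaged over the cost $c$, is
$$\mathrm{Reg}=\int_0^1\big(\mathbb E\,r_c(\hat A^{\lambda(t_c)})-R_c^\star\big)\,dc.$$
Finally, with $u=\varphi-v$, $u_k=\int u^k d\nu$ and $a_2=-\int xu^2d\nu$, set
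$$\Gamma=au_3-a_2u_2+\frac v\gamma\,(2au_2-a_2v).$$

**Theorem 2.** *Let $\theta=0$ and $n\to\infty$.*

*(a) For every $t\in\mathbb R$, the rates $(\mathrm{FPR},\mathrm{TPR})$ of $\hat A^{\lambda(t)}$ converge in probability to $(\bar\Phi(x),\bar\Phi(x-\Delta))$, where $x=(t+ap/\sigma)/\tau$.*

*(b) If $n=o(N)$, then every sequence of estimators satisfies*
$$\mathrm{TPR}\le\bar\Phi\big(\bar\Phi^{-1}(\mathrm{FPR})-\Delta\big)+o_P(1),\qquad \mathrm{F1}\le 2c_\star+o_P(1),$$
*where $c_\star$ solves $\mathbb E(\eta-c)_+=pc$. GL-SigRep with $\lambda=\lambda(t_{c_\star})$ has $\mathrm{F1}\to2c_\star$ in probability.*

*(c) Without any restriction on $n/N$,*
$$\frac{\Gamma^2}{K}\,\frac nN-o(1)\ \le\ \mathrm{Reg}\ \le\ K\,\frac nN+o(1).$$
*In particular, if $\Gamma\ne0$, the regret vanishes if and only if $n=o(N)$.*

For example, $\Gamma=2vau_2/\gamma>0$ whenever $u$ is odd, as it is for a centered sigmoid.

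In [7], a narrower passband makes the sampling condition for robustness easier to meet. For recovery of the true graph, a very narrow passband is an obstacle.

**Corollary 1.** *Let $\theta=0$, $n\to\infty$ and $n=o(N)$. Suppose $\varphi$ is constant above the $\kappa$-quantile of $\nu$, where $\kappa<1/5$. Then, for every $\gamma$, every sequence of estimators satisfies*
$$\mathrm{TPR}-\mathrm{FPR}\le\sqrt{\frac{2\kappa}{\pi\sigma^2(1-5\kappa)}}+o_P(1).$$

*Proof.* Let $f=\varphi-\varphi(2)$, and take norms in $L^2(\nu)$. Cauchy–Schwarz gives $a^2\le4\kappa\|f\|^2$ and $\mathrm{Var}_\nu(f)\ge(1-\kappa)\|f\|^2$. Hence $\Delta^2\le4\kappa/(\sigma^2(1-5\kappa))$. Now use Theorem 2(b) and $\bar\Phi(x-\Delta)-\bar\Phi(x)\le\Delta/\sqrt{2\pi}$. ∎

**II. Combinatorial Laplacian.** When $\theta=1$, the variances $C_{ii}$ differ at order one, while the covariances have order $N^{-1/2}$. The degree penalty contained in $\|\hat L\|_F^2$ cancels these differences only when $n$ is large enough.

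**Theorem 3.** *Let $\theta=1$ and $n\to\infty$.*

*(a) If $n=o(\sqrt N)$, then $\sup_{\lambda>0}|\mathrm{TPR}(\hat A^\lambda)-\mathrm{FPR}(\hat A^\lambda)|\to0$ in probability.*

*(b) Suppose $n/\sqrt N\to\infty$ and $\lambda=\ell nM/\sqrt N$ with $\ell>0$ fixed. Then $\mathrm{TPR}-\mathrm{FPR}$ converges in probability to a positive constant. Moreover, on all but $o_P(n^2)$ observed pairs, $\hat A^\lambda$ agrees with the full-observation solution for the same $\ell$.*

The failure in (a) is due to the method. In that regime, thresholding $\eta_{ij}$ is better than chance and is optimal by Theorem 1.

## 4. Numerical Results

We evaluate the formulas for heat diffusion; no simulation is involved. Let $\theta=0$ and $\varphi(x)=e^{-sx}$ on $[-2,2]$, extended so that A1 holds. In terms of modified Bessel functions,
$$v=I_1(2s)/s,\qquad a=2I_2(2s)/s,\qquad b^2=I_1(4s)/(2s)-v^2-a^2.$$
We take $p=0.2$ and $\gamma=4$, the values in the first experiment of [7].

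| $s$ | 0.5 | 1 | 2 | 4 |
|---|---|---|---|---|
| $\Delta$ at $\gamma=4$ | 2.3 | 3.3 | 2.5 | 1.5 |
| $\sup_\gamma\Delta=a/(\sigma b)$ | 10.1 | 5.1 | 2.7 | 1.5 |

An intermediate diffusion time is best at $\gamma=4$. The last row determines an error floor for all estimators with $n=o(N)$, however large $\gamma$ is.

This floor is caused by the hidden nodes. Let $\psi$ be a bounded Lipschitz function with $\psi\circ\varphi=\mathrm{id}$ on $[-2,2]$, and let $W$ be as in Appendix A. Lemma 1, identity (6) and the semicircle law give $N^{-1}\mathbb E\|\psi(\hat C)+W\|_F^2=O(1/\gamma)+o(1)$. With all nodes observed, rounding $-\psi(\hat C)$ thus misclassifies an expected fraction $O(1/\gamma)+o(1)$ of the pairs. GL-SigRep does not use this opportunity: by Theorem 2(a), its limiting error is the same for all $n\to\infty$.

## 5. Conclusion

When almost all nodes of a dense random graph are hidden, their influence acts as independent noise on each observed pair, and modelling it jointly brings no asymptotic gain. For the normalized Laplacian, plain GL-SigRep is then optimal. For the combinatorial Laplacian, a pairwise rule is optimal, and GL-SigRep has a robustness threshold at $\sqrt N$ observed nodes. Sparse graphs, graphs with communities and sample sizes $M\gg N$ are not covered here.

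## Appendix A: Proof of Theorem 1

We write $\varepsilon$ for $n/N+o(1)$, where the $o(1)$ does not depend on $n$ or on node indices.

The model is invariant under relabelling of the nodes. "By symmetry" means that we replace one term in an expectation by its average over equivalent indices. For instance, a matrix $U$ that is permuted along with the nodes satisfies $\mathbb EU_{12}^2\lesssim N^{-2}\mathbb E\|U\|_F^2$ and $\mathbb EU_{11}^2\lesssim N^{-1}\mathbb E\|U\|_F^2$. If $\|U\|\lesssim1$, this gives $\mathbb EU_{12}^2\lesssim1/N$.

For symmetric matrices $U,U'$ with spectral projections $P_x,P'_y$, we use the standard identity
$$f(U)-f(U')=\sum_{x,y}f[x,y]\,P_x(U-U')P'_y.\tag{6}$$
It implies $\|f(U)-f(U')\|_F\le\mathrm{Lip}(f)\|U-U'\|_F$.

Let $W=(w_{ij}/\sqrt N)$, with zero diagonal, and let $H=\theta\,\mathrm{Diag}(W\mathbf 1)-W$. The empirical spectral law of $H$ converges weakly in probability to $\nu$. This is Wigner's theorem for $\theta=0$, and the Markov matrix theorem of [13] for $\theta=1$.

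For a node $i$, the subscript $-i$ deletes row and column $i$. Put
$$\omega=(W_{ik})_{k\ne i},\qquad H'=\theta\,\mathrm{Diag}(W_{-i}\mathbf 1)-W_{-i}.$$
Then $H'$ is independent of $\omega$, and $H_{-i}=H'+\theta\,\mathrm{Diag}(\omega)$. In particular $\|H_{-i}-H'\|\lesssim N^{-1/2}$.

**Lemma 1.** *We have $\mathbb E\|C-\varphi(H)\|_F^2\lesssim1$ and $\mathbb E\|C_{-i}-\varphi(H')\|_F^2\lesssim1$.*

*Proof.* If $\theta=1$, then $S=H-p\mathbf 1\mathbf 1^\top/(\sigma\sqrt N)$ and $H\mathbf 1=0$. So $C-\varphi(H)$ has rank at most one and bounded norm.

Let $\theta=0$. We may assume that all degrees are at least $Np/2$, since the complement has exponentially small probability. Let $q$ be the unit vector along $D^{1/2}\mathbf 1$, which is an eigenvector of $S$. Put $\tilde S=S+Np\,qq^\top/(\sigma\sqrt N)$, so that $\|\varphi(S)-\varphi(\tilde S)\|_F\lesssim1$. With $h_j=(Np/D_{jj})^{1/2}$,
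$$(\tilde S-H)_{jk}=(1-h_jh_k)W_{jk}+\frac p{\sigma\sqrt N}\big(Nq_jq_k-h_jh_k1_{j\ne k}\big).$$
Both $h_j$ and $\sqrt Nq_j$ are bounded and equal $1+O(N^{-1/2})$ in $L^2$. So $\|\tilde S-H\|_F$ is bounded in $L^2$ on this event, and (6) gives the first claim.

The second claim follows from the first, (6), and $\mathbb E\|H-(0\oplus H')\|_F^2\lesssim\mathbb Eg_i^2+\mathbb E\|\omega\|^2\lesssim1$. ∎

**Lemma 2.** *Let $\hat\mu_i$ be the spectral measure of $H$ at the $i$th basis vector.*

*(i) The bounded Lipschitz distance between $\hat\mu_i$ and $\mu_{g_i}$ tends to $0$ in probability. In particular, $C_{ii}-v(g_i)\to0$ in probability.*

*(ii) For $f\in C_0(\mathbb R)$, we have $\mathbb E\sum_{j\ne i}|f(H)_{ij}|^4\to0$.*

*(iii) We have $v(g)-v(g')=-\theta(g-g')\,a(g,g')$.*

*Proof.* For nonreal $z$, the Schur complement formula gives
$$(H-z)^{-1}_{ii}=\big(\theta g_i-z-\omega^\top(H_{-i}-z)^{-1}\omega\big)^{-1}.$$
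Replacing $H_{-i}$ by $H'$ changes the quadratic form by $O(N^{-1/2})$. Given $H'$, the new form has mean $N^{-1}\mathrm{tr}(H'-z)^{-1}$ and variance $O(1/N)$. It therefore converges in probability to $m_\nu(z)$. Since $g_i$ is tight, this proves (i), using Lemma 1 for $C_{ii}$.

The off-diagonal part of row $i$ of $(H-z)^{-1}$ is $(H-z)^{-1}_{ii}(H_{-i}-z)^{-1}\omega$. The same replacement costs $O(N^{-1/2})$ in Euclidean norm. Each coordinate of $(H'-z)^{-1}\omega$ has fourth moment $O(N^{-2})$. This proves (ii) for resolvents. Their span is dense in $C_0$, and the $\ell^4$ norm of a row of $f(H)$ is at most $\|f\|_\infty$. So (ii) holds in general.

For (iii), let $U$ and $U'$ be $H$ with its $(i,i)$ entry replaced by $\theta g$ and $\theta g'$. By the first paragraph, their spectral measures at $i$ converge to $\mu_g$ and $\mu_{g'}$. Take the $(i,i)$ entry of (6) with $f=\varphi$ and pass to the limit. ∎

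Lemma 2 also applies to $H'$, which is a matrix of the same kind on $N-1$ nodes multiplied by $\sqrt{1-1/N}$.

**Lemma 3.** *Let $i\le n\le N/2$ and $O=\mathcal V_o\setminus\{i\}$. Let $\mathcal F$ be generated by $W_{-i}$, $(w_{ij})_{j\in O}$ and $g_i$. There is an $\mathcal F$-measurable matrix $V$, with rows indexed by $O$ and columns $V_k$ indexed by the hidden nodes, and a vector $x$ of i.i.d. copies of $w$, independent of $\mathcal F$, such that*
$$\sum_{j\in O}\mathbb E\big(\sqrt NC_{ij}-a(g_i,g_j)w_{ij}-(Vx)_j\big)^2\lesssim\varepsilon n,\tag{7}$$
$$\mathbb E\sum_k\|V_k\|^4+\mathbb E\big\|VV^\top-\mathrm{Diag}(b^2(g_i,g_j))_{j\in O}\big\|_F^2\lesssim\varepsilon n.\tag{8}$$
*The vector $x$ is built from row $i$ of $A$ and independent randomness.*

*Proof.* Apply (6) to $H$ and $H_{ii}\oplus H_{-i}$. This gives the exact formula
$$(\varphi(H)_{ij})_{j\ne i}=\hat\Psi(H_{-i})\,\omega,\qquad\hat\Psi(y)=-\int\varphi[t,y]\,d\hat\mu_i(t).$$
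Since $\varphi[t,y]=\int_0^1\varphi'(st+(1-s)y)\,ds$, Lemma 2(i) gives $\|\hat\Psi-\Psi_{g_i}\|_\infty\to0$ in probability. Fourier inversion of $\varphi'$ shows that the functions $\Psi_g$ are uniformly Lipschitz on symmetric matrices in the spectral norm.

Write $\Psi=\Psi_{g_i}(H')$, a matrix of bounded norm. With Lemma 1, we obtain $\mathbb E\sum_{j\ne i}(C_{ij}-(\Psi\omega)_j)^2\to0$. By symmetry,
$$N\,\mathbb E(C_{ij}-(\Psi\omega)_j)^2\to0.\tag{9}$$

To construct $x$, draw an independent $\mathrm{Bin}(N-n,p)$ variable. Add or delete uniformly chosen hidden neighbours of $i$ until their number equals this variable. Let $x$ be the standardized indicator of the resulting set. Given $\mathcal F$, that set is uniform with binomial size, so $x$ is i.i.d. and independent of $\mathcal F$. The expected number of changes is $O(\sqrt N)$. Let $V$ be the block of $\Psi$ with rows in $O$ and hidden columns.

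Condition on $\omega$ and $x$, which leaves the law of $H'$ unchanged. For distinct $j,k,l$, symmetry gives
$$\mathbb E\Psi_{jk}^2\lesssim N^{-1},\qquad|\mathbb E\Psi_{jk}\Psi_{jl}|\lesssim N^{-2},\qquad\mathbb E\Psi_{jk}^2\Psi_{lk}^2\lesssim N^{-2}.\tag{10}$$
The middle bound follows by expanding $\mathbb E(\sum_{k\ne j}\Psi_{jk})^2$. This expectation is $O(1)$ because $\|\Psi\mathbf 1\|^2\lesssim N$. By (10), every fixed vector $h$ with $h_j=0$ satisfies $\mathbb E(\Psi h)_j^2\lesssim\|h\|^2/N$.

Now write
$$\sqrt N(\Psi\omega)_j=\Psi_{jj}w_{ij}+(Vx)_j+(\Psi h)_j,$$
where $h_j=0$, $h_k=w_{ik}$ on $O\setminus\{j\}$, and $h_k=w_{ik}-x_k$ on the hidden nodes. Since $\mathbb E\|h\|^2\lesssim n+\sqrt N$, the last term has mean square $O(\varepsilon)$.

The map $g\mapsto\Psi_g$ is continuous into $C_0(\mathbb R)$, and $g_i$ is tight and independent of $H'$. Lemma 2 therefore gives
$$\Psi_{jj}-a(g_i,g_j)\to0,\qquad(\Psi^2)_{jj}-\Psi_{jj}^2-b^2(g_i,g_j)\to0$$
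in $L^2$, and $N\,\mathbb E\Psi_{jk}^4\to0$. The first limit and (9) prove (7).

By (10) and the fourth-moment limit, $\mathbb E\sum_k\|V_k\|^4\lesssim n^2/N+n\,o(1)$. Finally, $VV^\top=(\Psi^2)_{OO}-(\Psi_{OO})^2$. The off-diagonal parts of $(\Psi^2)_{OO}$ and $\Psi_{OO}$ have expected squared Frobenius norm $O(n^2/N)$. Dropping them and using the second limit proves (8). ∎

The next lemma contains the Gaussian fluctuation result of [9] for our model and extends it to $\theta=1$.

**Lemma 4.** *For fixed $k$, the variables $(g_i,w_{ij},\sqrt NC_{ij},X_{ij})$ on the first $k$ nodes converge jointly in law to*
$$\Big(g_i,\ w_{ij},\ F_{ij}=a\,w_{ij}+b\,Z_{ij},\ F_{ij}+\sqrt{v(g_i)v(g_j)/\gamma}\;Z'_{ij}\Big),\qquad j<i.$$
*Here $a,b$ are evaluated at $(g_i,g_j)$. The limiting variables $g_i,Z_{ij},Z'_{ij}$ are independent standard Gaussians, independent of the $w_{ij}$.*

*Proof.* The convergence of the $g_i$ and $w_{ij}$ is the ordinary central limit theorem. Add the rows $(\sqrt NC_{ij})_{j<i}$ one at a time, using Lemma 3 with $n=k$. By (8) and Lyapunov's theorem, $Vx$ is asymptotically $\mathcal N(0,\mathrm{Diag}(b^2))$ given $\mathcal F$. The degrees and observed edges are $\mathcal F$-measurable. By Lemma 1 and symmetry, each earlier entry $\sqrt NC_{jl}$ is within $o_P(1)$ of the $\mathcal F$-measurable variable $\sqrt N\varphi(H')_{jl}$. This completes the induction.

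Given $A$, the vector $\sqrt M(\hat C_{ij}-C_{ij})_{j<i\le k}$ is a normalized i.i.d. sum with bounded fourth moments. Its covariance is $\mathrm{Diag}(v(g_i)v(g_j))+o_P(1)$. The conditional central limit theorem finishes the proof. ∎

The limit is exchangeable, so $b$ is symmetric in its arguments, as is $a$. Also $\mathbb EX_{12}^2\lesssim1$.

The following coupling uses the method of [12]. The added Gaussian noise lets us avoid a logarithmic loss.

**Lemma 5.** *Let $V$ and $\Sigma\succeq0$ be deterministic. Let $x$ have i.i.d. entries distributed as $w$, and let $z$ be an independent standard Gaussian vector. There is a coupling with $G\sim\mathcal N(0,\Sigma+I/2)$ such that*
$$\mathbb E\|Vx+z/\sqrt2-G\|^2\lesssim\sum_k\|V_k\|^4+\|VV^\top-\Sigma\|_F^2.$$

*Proof.* Write $x_k=B_k(T_k)$, where the $B_k$ are independent Brownian motions and $T_k$ is the first time that $B_k$ hits one of the two values of $w$. The function $q(t)=\mathbb P(T_k>t)$ decays exponentially and has integral $1$. Put $r(t)=\sqrt{q(t)}/(2\int\sqrt q)$. Write $z/\sqrt2=\int_0^\infty\sqrt r\,dB'$ for an independent Brownian motion $B'$.

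Then $Vx+z/\sqrt2$ is the terminal value of a martingale with covariation rate
$$J_t=\sum_k1_{t<T_k}V_kV_k^\top+r(t)I.$$
By Lévy's characterization it equals $\int J_t^{1/2}d\tilde B_t$ for a Brownian motion $\tilde B$. Let $\bar J_t=q(t)\Sigma+r(t)I$ and $G=\int\bar J_t^{1/2}d\tilde B_t$. The square root is $1/(2\sqrt r)$-Lipschitz on $[r,\infty)$. By Itô's isometry and (6), the mean square error is at most
$$\int_0^\infty\frac{\mathbb E\|J_t-\bar J_t\|_F^2}{4r}\,dt=\int_0^\infty\frac{q(1-q)\sum_k\|V_k\|^4+q^2\|VV^\top-\Sigma\|_F^2}{4r}\,dt.$$
Since $\int q/r<\infty$, the claim follows. ∎

**Proof of Theorem 1.** We prove (4) and, for $n\ge4$,
$$\mathbb E\big|\mathbb E[(A_{12}-\eta_{12})(A_{34}-\eta_{34})\mid\mathcal G]\big|\lesssim\sqrt\varepsilon.\tag{11}$$
By (11), the sum in (5) has second moment $O(n^3+\sqrt\varepsilon\,n^4)$, which proves (5). By Jensen's inequality, (4) and (11) pass from a larger observed set to a smaller one. They are trivial when $n\gtrsim N$. We may thus assume $\sqrt N\le n\le\min(M,N)/2$. In particular, $\log N\lesssim\varepsilon n$.

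*Step 1: a sufficient statistic.* Let $s_j$ be $\sqrt{C_{jj}}$ rounded up to a multiple of $1/N$. Divide the time series at node $j$ by $s_j$, and call the result $\bar y_j\in\mathbb R^M$. The rescaled covariance $\bar C$ has diagonal $1+O(1/N)$. Its eigenvalues are bounded above and away from zero.

Let $R$ and $T$ be the lower Cholesky factors of $(\bar C_{ij})_{i,j\le n}$ and $(\langle\bar y_i,\bar y_j\rangle)_{i,j\le n}$. The matrix $T$ is a sufficient statistic of $\bar y_1,\dots,\bar y_n$ for $A$. Bartlett's decomposition [14] states that $T=RZ$, where $Z$ is lower triangular and independent of $A$, with independent entries $Z_{ij}\sim\mathcal N(0,1)$ for $j<i$ and $Z_{ii}\sim\chi_{M-i+1}$. The row $t_i=(T_{ij})_{j<i}$ is thus
$$t_i=\bar t_i+R_{ii}z_i,\qquad\bar t_{ij}=\sum_{k=j}^{i-1}R_{ik}Z_{kj},\qquad z_i=(Z_{ij})_{j<i}.$$

*Step 2: linearizing a row.* We have $\sum_{j<i}R_{ij}^2\lesssim\sum_{j<i}\bar C_{ij}^2$, which has mean $O(n/N)$. Also $R_{ii}^2=\bar C_{ii}-\sum_{j<i}R_{ij}^2$ is bounded above and away from zero, and $\mathbb E(Z_{jj}-\sqrt M)^2\le2+n^2/M$. These facts give
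$$\mathbb E(R_{ii}-1)^2\lesssim\frac nN,\qquad\sum_{j<i}\mathbb E(\bar t_{ij}-\sqrt MR_{ij})^2\lesssim\frac{n^2}N.\tag{12}$$
For $j<i$, the Cholesky recursion gives $R_{ij}-\bar C_{ij}=(\bar Ch)_i$, where
$$h=\big(-\bar C_{<j,<j}^{-1}\bar C_{<j,j}/R_{jj},\ R_{jj}^{-1}-1,\ 0,\dots,0\big).$$
This vector is unchanged by relabelling the nodes after $j$, and $\mathbb E\|h\|^2\lesssim n/N$. Averaging over those nodes gives $M\,\mathbb E(R_{ij}-\bar C_{ij})^2\lesssim n/N$.

Put $\beta_{ij}=\sqrt{\gamma/(v(g_i)v(g_j))}$. By symmetry and Lemma 2,
$$N\,\mathbb E\big[C_{ij}^2(s_i-\sqrt{v(g_i)})^2\big]\lesssim\mathbb E(s_i-\sqrt{v(g_i)})^2\to0.$$
Hence $\sqrt M\bar C_{ij}-\beta_{ij}\sqrt NC_{ij}\to0$ in $L^2$.

Take $\mathcal F,V,x$ from Lemma 3. Let $\tilde V$ consist of the rows $j<i$ of $V$, each multiplied by $\beta_{ij}$. Let $\alpha_{ij}=\beta_{ij}a(g_i,g_j)w_{ij}$ and $\Sigma_i=\mathrm{Diag}(\beta_{ij}^2b^2(g_i,g_j))_{j<i}$. The preceding estimates and (7) give
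$$\mathbb E\|\bar t_i-\alpha_i-\tilde Vx\|^2\lesssim\varepsilon n.\tag{13}$$
The bound (8) holds for $\tilde V$ and $\Sigma_i$.

*Step 3: the relative entropy of a row.* Let $Q_i=\mathcal N(\alpha_i,\Sigma_i+I)$, and write $P$ for true laws. Split $z_i=(z'+z'')/\sqrt2$ into independent standard Gaussian vectors. Given $\mathcal F$, use Lemma 5 to couple $\tilde Vx+z'/\sqrt2$ with $G\sim\mathcal N(0,\Sigma_i+I/2)$, independently of $z''$.

Then $P(t_i\mid\mathcal F)$ and $Q_i$ are mixtures, with the same mixing law, of
$$\mathcal N(\bar t_i+R_{ii}z'/\sqrt2,\ R_{ii}^2I/2)\qquad\text{and}\qquad\mathcal N(\alpha_i+G,\ I/2).$$
Convexity of relative entropy, (8), (12) and (13) give
$$\mathbb E\,\mathrm{KL}(P(t_i\mid\mathcal F)\,\|\,Q_i)\lesssim\mathbb E\|\bar t_i+R_{ii}z'/\sqrt2-\alpha_i-G\|^2+n\,\mathbb E(R_{ii}-1)^2\lesssim\varepsilon n.$$
Conditioning also on the earlier rows $T_{<i}$ increases the left side by exactly $I(t_i;T_{<i}\mid\mathcal F)$. We have
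$$I(t_i;T_{<i}\mid\mathcal F)\le I(A;T_{<i}\mid\mathcal F)+I(t_i;T_{<i}\mid A).$$
For the last term, use the reference law $\mathcal N((\sqrt MR_{ij})_{j<i},R_{ii}^2I)$, which depends only on $A$. By (12), that term is $O(n^2/N)$.

For the first term, let $\bar C'$ be the correlation matrix of $\varphi(H')$, which is $\mathcal F$-measurable. Lemma 1 gives $\mathbb E\|\bar C_{-i}-\bar C'\|_F^2\lesssim1$. So each off-diagonal entry of this difference has mean square $O(N^{-2})$. The same holds on the diagonal because of the rescaling. Using $M$ Gaussian samples with covariance $\bar C'$ as a reference gives
$$I(A;T_{<i}\mid\mathcal F)\lesssim M\,\mathbb E\|(\bar C-\bar C')_{<i,<i}\|_F^2\lesssim n^2/N.$$
Let $\mathbf g$ and $\mathbf w$ collect the standardized degrees and edges of the observed nodes. They are $\mathcal F$-measurable and determine $Q_i$. By convexity,
$$\mathbb E\,\mathrm{KL}(P(t_i\mid\mathbf g,\mathbf w,T_{<i})\,\|\,Q_i)\lesssim\varepsilon n.\tag{14}$$

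*Step 4: the posterior.* Define a law $Q$ for $(\mathbf g,\mathbf w,T)$ as follows. The vectors $\mathbf g$ and $\mathbf w$ are independent, with their true marginals. Given them, the $t_i$ have laws $Q_i$, the $T_{ii}$ are exponential with mean $\sqrt M$, and all are independent.

Each $g_i$ takes at most $N$ values, so $I(\mathbf g;\mathbf w)\le n\log N$. Given $A,T_{<i},t_i$, the variable $T_{ii}=R_{ii}Z_{ii}$ has bounded density and mean $O(\sqrt M)$. It therefore contributes $O(\log N)$ to the chain rule. With (14), we obtain $\mathrm{KL}(P\|Q)\lesssim\varepsilon n^2$.

Let $\mathcal G'$ be generated by $\mathcal G$ and $s_1,\dots,s_n$. These extra variables have entropy $O(n\log N)$. By sufficiency of $T$,
$$\mathbb E\,\mathrm{KL}\big(P(\mathbf w\mid\mathcal G')\,\|\,Q(\mathbf w\mid\mathbf g,T)\big)\le\mathrm{KL}(P\|Q)+O(n\log N)\lesssim\varepsilon n^2.$$
The law $Q(\mathbf w\mid\mathbf g,T)$ is a product, with edge probabilities $\tilde\eta_{ij}=\eta(g_i,g_j,T_{ij}/\beta_{ij})$.

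Relative entropy with respect to a product law is superadditive over disjoint blocks. Apply this to single edges, and then to a uniformly random pairing of the edges. By Pinsker's inequality, the one-edge and two-edge marginals of the two posteriors have mean squared total variation distance $O(\varepsilon)$, on average over edges and over pairs of edges.

*Step 5: replacing $\tilde\eta$ by $\eta$.* We have $T_{ij}=\langle\bar y_i,q_j\rangle$, where $q_1,q_2,\dots$ is the Gram–Schmidt basis of $\bar y_1,\bar y_2,\dots$. Let $q_j^\circ=\bar y_j/\|\bar y_j\|$. By Lemma 2, $\langle\bar y_i,q_j^\circ\rangle/\beta_{ij}-X_{ij}\to0$ in probability. The law of this difference does not depend on $i,j$.

Let $\bar Y$ have columns $\bar y_1,\dots,\bar y_N$. For large $K$, the event
$$\mathcal E=\{\|\bar Y\|^2\le KN,\ \min_k\|\bar y_k\|^2\ge N/K\}$$
has probability tending to one. It is invariant under relabelling. Let $\Pi$ be the projection onto the span of $\bar y_1,\dots,\bar y_{j-1}$. Then $\|q_j-q^\circ_j\|^2\le2\|\Pi\bar y_j\|^2/\|\bar y_j\|^2$, and $\|\Pi\bar Y\|_F^2\le nKN$ on $\mathcal E$.

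Symmetry over the nodes $k\ge j$ gives $\mathbb E\,1_{\mathcal E}\|q_j-q_j^\circ\|^2\lesssim n/N$. Symmetry over the nodes $k>j$ then gives $\mathbb E\,1_{\mathcal E}\langle\bar y_i,q_j-q_j^\circ\rangle^2\lesssim n/N$. The function $\eta$ is bounded and uniformly Lipschitz in its last argument, so $\mathbb E(\tilde\eta_{ij}-\eta_{ij})^2\lesssim\varepsilon$.

Thus the conclusion of Step 4 holds with $\eta_{ij}$ in place of $\tilde\eta_{ij}$. The $\eta_{ij}$ are $\mathcal G$-measurable, so Jensen's inequality replaces $\mathcal G'$ by $\mathcal G$. Symmetry among the observed nodes now gives (4) and (11). ∎

## Appendix B: Proofs of Theorems 2 and 3

Throughout this appendix $n\to\infty$. Write $\lambda=\ell nM/\sqrt N$ and $\xi_i=\sqrt N\hat C_{ii}$. A bar over a node quantity denotes its average over $\mathcal V_o$.

Let $\Omega_{ij}$ and $\hat d_i$ be the weights and degrees of the minimizer of (1). The derivative of the objective in $\Omega_{ij}$ is
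$$M(\hat C_{ii}+\hat C_{jj}-2\hat C_{ij})+\lambda(\hat d_i+\hat d_j)+2\lambda\Omega_{ij}.$$
The KKT conditions therefore give numbers $\zeta_i$ such that
$$\Omega_{ij}=\frac{(X_{ij}-\zeta_i-\zeta_j)_+}{\ell n},\qquad2(\zeta_i-\bar\zeta)=\xi_i-\bar\xi+n(D_i-\ell),\tag{15}$$
where $D_i=\ell\hat d_i=n^{-1}\sum_{j\ne i}(X_{ij}-\zeta_i-\zeta_j)_+$. The weights have the form familiar from quadratically regularized optimal transport [15].

We use two consequences of Lemma 4. Let $f(g,g',w,X)$ be bounded, symmetric in $g,g'$, and almost surely continuous under (2). Suppose $f^\circ(g,g')=\mathbb E[f\mid g,g']$ is continuous. Write $f_{ij}$ for the value of $f$ on the pair $i,j$. Then
$$\mathbb E\Big|\frac1n\sum_{j=2}^nf_{1j}-\mathbb E_{g'}f^\circ(g_1,g')\Big|\to0,\qquad\big\|\big((f_{ij}-f^\circ(g_i,g_j))1_{i\ne j}\big)_{i,j\le n}\big\|=o_P(n).\tag{16}$$
The first follows by expanding the second moment and taking $k=3$ in Lemma 4. The second follows by expanding the trace of the fourth power and taking $k=4$.

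**Lemma 6.** *Fix $\ell>0$. There is a bounded continuous function $\zeta^\star$ such that, in (2),*
$$\mathbb E[(X-\zeta^\star(g)-\zeta^\star(g'))_+\mid g]=\ell\quad\text{for all }g.\tag{17}$$
*If $n^{-1}\sum_i|\xi_i-\bar\xi|=o_P(n)$, then for any such function, $\hat A^\lambda_{ij}=1\{X_{ij}>\zeta^\star(g_i)+\zeta^\star(g_j)\}$ on all but $o_P(n^2)$ pairs.*

*Proof.* Minimize the convex continuous functional
$$\mathcal J(\zeta)=\tfrac14\mathbb E(X-\zeta(g)-\zeta(g'))_+^2+\ell\,\mathbb E\zeta(g)$$
over the weakly compact set $\{-B\le\zeta\le2B\}$ in $L^2(\mathcal N(0,1))$, with $B$ large. Its gradient is $\ell-D(g)$, where $D(g)$ is the left side of (17) for $\zeta$.

Where the minimizer equals $2B$, optimality requires $D\ge\ell$. But there $D\le\sup_g\mathbb E[(X-B)_+\mid g]<\ell$. So the upper constraint is inactive, and $D\le\ell$ almost everywhere. Jensen's inequality then gives $\zeta(g)\ge-\ell-\mathbb E\zeta\ge-\ell-\mathcal J(0)/\ell$. Hence the lower constraint is inactive too, and $D=\ell$ almost everywhere. The left side of (17) is continuous in $g$ and strictly decreasing in the value $\zeta^\star(g)$. Solving for this value gives a bounded continuous version.

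Put $\zeta_i^\star=\zeta^\star(g_i)$ and $e_i=\zeta_i-\zeta_i^\star$. Define $D_i^\star$ like $D_i$, with $\zeta^\star$ in place of $\zeta$. By (16), truncation and $\mathbb EX_{12}^2\lesssim1$, we have $\sum_i|D_i^\star-\ell|=o_P(n)$.

Fix $\delta\in(0,1/2)$ and let $\chi(e)=\mathrm{sign}(e)1_{|e|>\delta}$. Then
$$\sum_i\chi(e_i)(D_i^\star-D_i)=\frac1n\sum_{i<j}(\chi(e_i)+\chi(e_j))\big[(X_{ij}-\zeta_i^\star-\zeta_j^\star)_+-(X_{ij}-\zeta_i-\zeta_j)_+\big].\tag{18}$$
Every term on the right is nonnegative, because $\chi$ is odd and nondecreasing. Monotonicity also gives $\sum_i\chi(e_i)(e_i-\bar e)\ge0$. By (15), the left side of (18) is therefore at most
$$\sum_i|D_i^\star-\ell|+4\|\zeta^\star\|_\infty+\frac1n\sum_i|\xi_i-\bar\xi|=o_P(n).$$

Let $\mathcal S$ be either $\{i:e_i>\delta\}$ or $\{i:e_i<-\delta\}$. Each pair in $\mathcal S$ with $X_{ij}>\zeta_i^\star+\zeta_j^\star+1$ contributes at least $4\delta/n$ to (18). In (2), this event has conditional probability at least some $q>0$, uniformly in $g,g'$. By the spectral bound in (16), there are at least $q|\mathcal S|^2/2-o_P(n^2)$ such pairs. Hence $|\mathcal S|=o_P(n)$.

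Outside these two sets of nodes, the two graphs can differ only where $|X_{ij}-\zeta_i^\star-\zeta_j^\star|\le2\delta$. The fraction of such pairs is $O(\delta)+o_P(1)$. Let $\delta\to0$. ∎

**Proof of Theorem 2(a).** We first show that $\mathrm{Var}(\xi_1)\lesssim1$. By Lemma 1 and A2, it suffices to show $\mathrm{Var}\,\varphi(H)_{11}\lesssim1/N$. Such bounds appear in [9], and we include a short proof.

Let $U(t)=e^{\mathrm itH}$, and define $H'$ and $\omega$ at node $1$. For $k\ne1$, Duhamel's formula gives
$$U_{1k}(t)=-\mathrm i\int_0^tU_{11}(s)\,(e^{\mathrm i(t-s)H'}\omega)_k\,ds.$$
So $\|U_{1k}(t)\|_{L^4}\lesssim|t|/\sqrt N$. Resample the edge $\{k,l\}$ to obtain $\tilde U$. For $t\geq0$, Duhamel's formula also gives
$$|U_{11}(t)-\tilde U_{11}(t)|\lesssim N^{-1/2}\int_0^t\big(|U_{1k}(s)\tilde U_{l1}(t-s)|+|U_{1l}(s)\tilde U_{k1}(t-s)|\big)ds.$$
Its $L^2$ norm is at most $t(1+t)^2$ times $O(N^{-3/2})$ if $1\notin\{k,l\}$, and times $O(N^{-1})$ otherwise. Negative $t$ follows by conjugation. Fourier inversion of $\varphi'$ and the Efron–Stein inequality now give $\mathrm{Var}\,\varphi(H)_{11}\lesssim N^2\cdot N^{-3}+N\cdot N^{-2}$.

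Lemma 6 thus applies with $\ell=\mathbb E(X-t)_+$ and $\zeta^\star\equiv t/2$. It gives
$$\hat A_{ij}^{\lambda(t)}=1\{X_{ij}>t\}\quad\text{on all but }o_P(n^2)\text{ pairs}.\tag{19}$$
The limiting rates follow from (16) and (2). ∎

**Proof of Theorem 2(b).** By (5) and (16), for every fixed $c$,
$$\binom n2^{-1}\sum_{i<j}\hat A_{ij}(A_{ij}-c)\le\mathbb E(\eta-c)_++o_P(1).\tag{20}$$
By (19), $\hat A^{\lambda(t_c)}$ attains equality. The left side equals $(1-c)p\,\mathrm{TPR}-c(1-p)\,\mathrm{FPR}+o_P(1)$. So (20) places every estimator below each tangent of the concave ROC curve of (2). Finitely many tangents approximate this curve uniformly, which proves the ROC bound.

For F1 we use the threshold characterization of [16]. At $c=c_\star$, (20) reads
$$\sum\hat A_{ij}A_{ij}\le c_\star\Big(\sum\hat A_{ij}+\sum A_{ij}\Big)+o_P(n^2).$$
This is $\mathrm{F1}\le2c_\star+o_P(1)$, with equality for GL-SigRep. ∎

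**Proof of Theorem 2(c).** For numbers $q_{ij}\in[0,1]$, direct integration shows that $\int_0^1r_c(1\{q>c\})\,dc$ is half the average of $(A_{ij}-q_{ij})^2$. Apply this to $\eta$ and $\pi$. By (19) and dominated convergence,
$$\mathrm{Reg}=\tfrac12\mathbb E(\pi_{12}-\eta_{12})^2+o(1).$$
The upper bound is now (4).

For the lower bound, pass to a subsequence with $n/N\to\rho$. We may assume $\rho>0$. Define
$$\Lambda=\frac1{\sqrt n}\sum_{k=3}^nX_{1k}X_{2k},\qquad\Xi=\frac1{\sqrt N}\sum_{k=3}^NX_{1k}X_{2k},\qquad e=A_{12}-\eta_{12}.$$
Since $\Lambda$ is $\mathcal G$-measurable, Cauchy–Schwarz gives
$$(\mathbb E\Lambda e)^2\le\mathbb E\Lambda^2\cdot\mathbb E(\pi_{12}-\eta_{12})^2.\tag{21}$$

The variable $\Xi/\sqrt N$ is an off-diagonal entry of the square of the off-diagonal part of $\hat C$. Since $\mathbb E\|\hat C\|^4\lesssim1$, symmetry gives $\mathbb E\Xi^2\lesssim1$ and $\mathbb EX_{13}^2X_{23}^2\lesssim1$. Expanding $\mathbb E\Xi^2$ gives $\mathbb EX_{13}X_{23}X_{14}X_{24}\le K/N$. Hence $\mathbb E\Lambda^2\lesssim1$. Symmetry also gives $\mathbb E\Lambda e=\sqrt\rho\,\mathbb E\Xi e+o(1)$.

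To compute $\mathbb E\Xi e$, let $J=\{1,2\}$. Condition on $A$ and the time series at the nodes of $J$, which determine $e$. Put $B=\hat C_{JJ}C_{JJ}^{-1}$ and $\Theta=C_{JJ^c}C_{J^cJ}$. By Gaussian regression, the conditional mean of $\Xi$ is
$$\sqrt N(B\Theta B^\top)_{12}+\frac{X_{12}}M\sum_{k\ge3}\big(C_{kk}-C_{kJ}C_{JJ}^{-1}C_{Jk}\big).\tag{22}$$
Let $F=\sqrt NC_{12}$ and $F_2=\sqrt N((C-vI)^2)_{12}$. Lemmas 1–3, and the part of Lemma 4 concerning $C$, use only that $\varphi'$ is Schwartz. They therefore apply to all linear combinations of $\varphi$ and $u^2$. Up to $o_P(1)$, we have
$$B_{jj}=1,\quad\sqrt NB_{12}=\sqrt NB_{21}=\frac{X_{12}-F}v,\quad\Theta_{jj}=u_2,\quad\sqrt N\Theta_{12}=F_2.$$
The sum in (22) is $\mathrm{tr}\,C+O(1)$. So (22) equals
$$F_2+\frac{2u_2}v(X_{12}-F)+\frac v\gamma X_{12}+o_P(1).\tag{23}$$
It is uniformly integrable because $\mathbb E\Xi^2\lesssim1$.

By (3) and the Cramér–Wold device, $(F-aw_{12},F_2-a_2w_{12})$ is asymptotically centered Gaussian and independent of $w_{12}$. The first coordinate has variance $b^2$, and the covariance is $u_3-aa_2$. The sampling error $X_{12}-F$ is asymptotically $\mathcal N(0,v^2/\gamma)$ and independent of these variables.

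In the limit, the conditional mean of (23) given $(w,X)$ is therefore linear in $w$ and $X$. The coefficient of $w$ is
$$a_2-\frac{a\,(u_3-aa_2+2vu_2/\gamma)}{\tau^2}=-\frac\Gamma{\tau^2}.$$
In (2), the residual $e$ is orthogonal to $X$, and $\mathbb E\,we=\mathbb E\eta(1-\eta)/\sigma>0$. Thus
$$\mathbb E\Lambda e\to-\frac{\sqrt\rho\,\Gamma}{\sigma\tau^2}\,\mathbb E\eta(1-\eta).$$
Substituting in (21) proves the lower bound. ∎

**Proof of Theorem 3.** For (b), $\mathbb E|\xi_i|\lesssim\sqrt N=o(n)$, so Lemma 6 applies. Since $a>0$, (16) gives a positive limit for $\mathrm{TPR}-\mathrm{FPR}$. Lemma 6 also applies to $n=N$, with the same $\zeta^\star$. By symmetry, the full-observation solution differs from the threshold rule on any given pair with probability $o(1)$. This proves the agreement on $\mathcal V_o$.

For (a), (15) implies that for every $\lambda>0$,
$$|\zeta_i-\zeta_k|\ge\frac{|\xi_i-\xi_k|}n-\frac1n\sum_{j\ne i,k}(|X_{ij}|+|X_{kj}|).$$
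The right side does not depend on $\lambda$, and its second term is $O_P(1)$. Also $(\xi_i-\xi_k)/\sqrt N$ converges in law to $v(g)-v(g')$, which is nonzero almost surely by Lemma 2(iii). Since $n=o(\sqrt N)$, the right side tends to infinity in probability.

Fix $B>0$. Uniformly in $\lambda$, only $o_P(n^2)$ pairs have $|\zeta_i-\zeta_k|\le2B$. Hence every interval of length $2B$ contains $o_P(n)$ of the $\zeta_i$, and only $o_P(n^2)$ pairs have $|\zeta_i+\zeta_j|\le B$. The expected fraction of pairs with $|X_{ij}|>B$ is $O(B^{-2})$. Letting $B\to\infty$, we find that $\hat A^\lambda$ differs from the graph $\{\zeta_i+\zeta_j<0\}$ on $o_P(n^2)$ pairs, uniformly in $\lambda$.

A graph of this form is determined by an ordering of the nodes and one cutoff per node. There are at most $n!(n+1)^n=e^{o(n^2)}$ of them. Hoeffding's inequality and a union bound give
$$\sup_{\lambda>0}\Big|\sum_{i<j}\hat A^\lambda_{ij}(A_{ij}-p)\Big|=o_P(n^2).$$
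Therefore TPR and FPR both equal the edge density of $\hat A^\lambda$ up to $o_P(1)$, uniformly in $\lambda$. ∎
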